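\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathptmx,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Domains of Optimal Plain and Prefix-Free Decompressors:\\
a Short Proof of the Andreev--Razenshteyn--Shen Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M.~Andreev, I.~Razenshteyn, and A.~Shen answered a question of C.~Calude,
A.~Nies, L.~Staiger, and F.~Stephan by constructing an optimal plain
decompressor whose domain does not contain the domain of any optimal
prefix-free decompressor. We give a short self-contained proof of their
theorem. It is a counting argument based on Kraft's inequality, and it uses
no games or semimeasures.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{decompressor} is a partial computable function $D$ from binary
strings to binary strings. If $D(y)=x$, we call $y$ a \emph{description}
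of~$x$. Writing $l(y)$ for the length of $y$, we put
$$
C_D(x)=\min\{l(y)\mid D(y)=x\},
$$
where $\min\varnothing=\infty$. We say that $D$ is an \emph{optimal plain}
decompressor if $C_D\le C_{D'}+O(1)$ for every decompressor~$D'$.

A set of strings is \emph{prefix-free} if none of its elements is a proper
prefix of another, and a decompressor with such a domain is also called
prefix-free. An \emph{optimal prefix-free} decompressor is a prefix-free $V$
such that $C_V\le C_W+O(1)$ for every prefix-free decompressor~$W$. Optimal
decompressors of both kinds exist; they define plain and prefix Kolmogorov
complexity (see~\cite{notes}).

Calude, Nies, Staiger, and Stephan~\cite{cnss} described the possible domains
of both kinds, and asked whether a domain of the second kind can be found
inside each domain of the first. Andreev, Razenshteyn, and Shen~\cite{ars}
gave a counterexample. Our aim is a simpler proof of their result:

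\begin{theorem}[\cite{ars}]
\label{thm:main}
For some optimal plain decompressor $D$, no subset of the domain of $D$ is
the domain of an optimal prefix-free decompressor.
\end{theorem}

We start with the reduction used in~\cite{ars}. Let $A$ be a decidable set
that contains at least half of the strings of each length. If $p$ is the
$j$th string of length $n$ in lexicographic order, let $a(p)$ be the $j$th
string of length $n+1$ in~$A$. Take an optimal plain decompressor $U$, put
$D(a(p))=U(p)$, and leave $D$ undefined elsewhere. Then $C_D=C_U+1$, so $D$
is an optimal plain decompressor with domain inside~$A$. Thus we only have to
choose $A$ so that it contains no domain of an optimal prefix-free
decompressor.

The idea of this choice also comes from~\cite{ars}: every finite list of
forbidden prefixes that leaves enough room is imposed on arbitrarily long
blocks of lengths. So does the plan of waiting until few strings remain
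usable as descriptions, and then exploiting the shortage. In~\cite{ars} the
shortage is obtained from a density lemma (a first use of optimality) and an
iterated construction of disjoint sets of free strings. It is then exploited
by a strategy in an allocation game, which builds a lower semicomputable
semimeasure, and by the coding theorem.

We simplify both steps. The shortage has nothing to do with optimality: it
occurs for every enumerable prefix-free subset of $A$. To see this, we cut one
convergent series into a head, a middle part, and a tail. The head is finite
and can be built into an algorithm, the middle part is forbidden by $A$ on
some blocks, and the tail is as small as we wish. To exploit the shortage, we
use a decompressor that just erases the beginning of its input. This last
step is a counting argument of a standard type. A related fact about plain
decompressors is that no algorithm decides the domain of an optimal one with
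a vanishing fraction of failures; see Bienvenu, Desfontaines, and
Shen~\cite[Theorem~3.1(a)]{bds}.

\section{Construction}
\label{sec:construction}

\subsection*{The main lemma}

By the reduction above, Theorem~\ref{thm:main} follows from this statement.

\begin{lemma}
\label{lem:main}
Some decidable set $A$ contains at least half of the strings of each length,
but does not contain the domain of any optimal prefix-free decompressor.
\end{lemma}

\subsection*{Defining $A$}

The \emph{weight} of a set $B$ of strings is $w(B)=\sum_{b\in B}2^{-l(b)}$.
A prefix-free set has weight at most~$1$ (Kraft's inequality). A string $b$
is a prefix of at most $2^{n-l(b)}$ strings of length $n$, so for every $B$
and $n$,
\begin{equation}
\text{at most $w(B)\,2^n$ strings of length $n$ have a prefix in $B$.}
\tag{$*$}
\end{equation}
(Every string counts as a prefix of itself.)

Fix a computable sequence $B_0,B_1,\ldots$ of finite sets of weight at most
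$1/2$, given as explicit lists, in which every such set occurs infinitely
often. The $i$th \emph{block} consists of the strings $x$ with
$i^2\le l(x)<(i+1)^2$. We define $A$ by the following rule:
\begin{quote}
a string of the $i$th block belongs to $A$ if and only if it has no prefix
in~$B_i$.
\end{quote}
This set is decidable, and by $(*)$ it contains at least half of the strings
of each length.

\subsection*{Covering}

A set is \emph{co-enumerable} if its complement is (computably) enumerable.
Call a set $Q$ of strings \emph{sparse} if for every $\varepsilon>0$ there
are infinitely many $L$ such that $Q$ has fewer than $\varepsilon 2^L$
elements of length less than~$L$.

\begin{lemma}[Covering]
\label{lem:covering}
Every enumerable prefix-free set $T\subseteq A$ is contained in a sparse
co-enumerable set.
\end{lemma}

\begin{proof}
Let $F$ be the set of strings that have neither a proper prefix nor a proper
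extension in~$T$. It is co-enumerable and contains~$T$. Let $M$ be the set of
elements of $F$ that have no proper prefix in~$F$. Every string in $F$ has a
prefix in $M$, and $M$ is prefix-free, so $w(M)\le 1$. Hence we can fix a
finite set $H\subseteq M$ (the head) with $w(M\setminus H)\le 1/2$. Put
$$
Q=\{x\in A\cap F\mid x\text{ has no proper prefix in }H\}.
$$
This set is co-enumerable, being the intersection of $F$ with a decidable
set. It contains $T$, since $T\subseteq A\cap F$ and the strings of
$H\subseteq F$ have no proper extensions in~$T$.

To see that $Q$ is sparse, take $\varepsilon>0$ and split $M\setminus H$ into
a finite set $B$ (the middle part) and a set $R$ (the tail) with
$w(R)<\varepsilon$. Since $w(B)\le 1/2$, we have $B=B_i$ for infinitely
many~$i$. Consider such an $i$, so large that all strings in $H$ are shorter
than~$i^2$. A string $x\in Q$ of the $i$th block has a prefix in~$M$. This
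prefix is not in $H$, by the definition of $Q$, and not in $B$, because
$x\in A$. So it is in~$R$.

Let $L=(i+1)^2$. The earlier blocks together have fewer than $2^{i^2}$
strings. Applying $(*)$ to $R$ at each length of the $i$th block, we see that
the number of elements of $Q$ of length less than $L$ is at most
$$
2^{i^2}+w(R)\,2^L=\bigl(2^{-2i-1}+w(R)\bigr)\,2^L.
$$
This is less than $\varepsilon 2^L$ for all sufficiently large $i$ with
$B_i=B$.
\end{proof}

\subsection*{Shorter descriptions}

\begin{lemma}[Compression]
\label{lem:compression}
If the domain of a prefix-free decompressor $V$ is contained in a sparse
co-enumerable set $Q$, then $V$ is not an optimal prefix-free decompressor.
\end{lemma}

\begin{proof}
For every integer $c\ge 1$ there is an integer $n\ge 0$ such that
$$
\text{$Q$ has fewer than $2^n$ elements of length less than $n+2c$}
$$
(apply sparseness with $\varepsilon=2^{-2c}$, choose $L\ge 2c$, and put
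$n=L-2c$). Such a number $n=n(c)$ can be computed from~$c$: enumerate the
complement of $Q$ until, for some $n$, fewer than $2^n$ strings of length less
than $n+2c$ are left. Define a decompressor $W$ by
$$
W(0^c1x)=x\qquad\text{for all $c\ge 1$ and all $x$ of length $n(c)$},
$$
leaving it undefined elsewhere. It is prefix-free, since the initial part
$0^c1$ of a description determines the length of the description.

For each $c$, there are $2^{n(c)}$ strings of length $n(c)$, while $V$ has
fewer than $2^{n(c)}$ descriptions shorter than $n(c)+2c$. So one of these
strings $x$ satisfies
$$
C_V(x)\ge n(c)+2c,\qquad C_W(x)\le n(c)+c+1.
$$
As $c$ is arbitrary, the inequality $C_V\le C_W+O(1)$ fails.
\end{proof}

Now let $V$ be a prefix-free decompressor with domain inside~$A$. This domain
is enumerable, so by Lemma~\ref{lem:covering} it lies in a sparse
co-enumerable set, and by Lemma~\ref{lem:compression} $V$ is not optimal. This
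proves Lemma~\ref{lem:main} and Theorem~\ref{thm:main}.\qed

\medskip
Two remarks. (1)~We do not claim that $H$ or $B$ can be found effectively.
The finite set $H$ is chosen once for a given $V$ and does not depend on $c$,
so it can be written into the program for~$W$. The set $B$ depends on
$\varepsilon$, but that program never uses it: $B$ serves only to show that
the search for $n(c)$ terminates.

(2)~The bound $1/2$ on the weights of $B_i$ and of $M\setminus H$ may be
changed to any rational $\delta\in(0,1)$, with the same proof. So
Lemma~\ref{lem:main} remains true with ``half'' replaced by any fixed fraction
less than~$1$. The argument in~\cite{ars} is given for fractions up to~$1/2$.

\end{document}
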